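# A Short Proof that Transformers Solve Parity with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Suzuki (2025) showed that a one-layer transformer trained with teacher forcing learns any $k$-parity of $d$ bits in one gradient step. We give a short proof of this theorem. The original argument expands the empirical gradient into token interactions of order up to four and classifies those that survive averaging. We replace this with two observations: (1) the output of uniform attention is sub-Gaussian at scale $d^{-1/2}$, which controls both the Taylor remainder and the sampling error; (2) exchanging two sibling subtrees shows that their roots receive exactly the same expected gradient. The model, learning rate, oracle tolerance, success probability and error bound are unchanged, and the sample requirement drops from $d^{2+\epsilon}$ to $d^{1+\epsilon}$. The companion theorem without teacher forcing follows from the same lemmas.

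## 1 Introduction

Language models often solve multi-step problems more reliably when they first write out a chain of thought (CoT) (Wei et al., 2022). Parity is a standard test case for explaining this effect. Gradients computed from final labels carry almost no information about the hidden subset (Shalev-Shwartz et al., 2017), whereas supervising partial products makes the problem tractable for recurrent networks (Wies et al., 2023).

Kim and Suzuki (2025) proved the corresponding result for transformers: one teacher-forced update makes every node of a binary computation tree attend to its two children. Their proof splits the empirical gradient into four terms and controls all empirical correlations of up to four tokens. It then counts, through a case analysis on heights in the tree, the quadruples of tokens whose product is constant.

We show that this bookkeeping can be dropped. Our contributions are the following.

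- We prove their one-step theorem (Theorem 1) from two short lemmas, using only textbook properties of sub-Gaussian variables. No empirical correlations or four-token interactions appear.
- The proof requires a factor of $d$ fewer samples. It also covers every $\epsilon>0$, including a range in which the original gradient estimate cannot hold.
- We deduce their theorem on training without teacher forcing (Theorem 2) from the same lemmas.

Their lower bound for learning without CoT is a separate result, which we do not revisit.

### 1.1 Related Works

**Parity and task decomposition.** The closest work is Kim and Suzuki (2025), to whom the model and both theorems are due. We keep their gradient formula, their identification of the signal, their use of the flatness of the link function in the forward pass, and their induction over levels for Theorem 2. They also use independence within a level to analyze augmented data (their Lemma 10). Our first observation is that this independence controls the gradient as well.

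Huang et al. (2026) extend the analysis to implicit CoT, retaining the correlations of order up to four and the batch size $d^{2+\epsilon}$. Other results change the model or the algorithm. Wen et al. (2025) obtain nearly linear sample complexity with a trained feedforward layer, and Tsilivis et al. (2026) use linear attention. Lyu et al. (2026) reduce learning to a gradient gap between children and other positions, with attention restricted to the preceding level and updates given by the sign of the expected gradient.

**Population gradients and symmetry.** Finding a gap in the population gradient and then applying concentration is a standard approach to parity; see Barak et al. (2022). Symmetry between interchangeable coordinates is also a familiar tool in attention dynamics; see, for example, Han and Ghoshdastidar (2026). Here the symmetry acts on entire subtrees.

## 2 Problem Setup

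**Notation.** Let $[N]=\{1,\dots,N\}$. We write $\mathbb E$ for expectation over a uniform input in $\{\pm1\}^d$, and $\mathbb E_n$ for the average over $n$ i.i.d. training inputs. Implied constants never depend on $d$, $k$ or the target.

We use the sub-Gaussian norm $\|X\|_{\psi_2}=\inf\{s>0:\mathbb E e^{X^2/s^2}\le2\}$, which is monotone in $|X|$. There is an absolute constant $C$ such that, for all $s>0$,

$$\mathbb E|X|^3\le C\|X\|_{\psi_2}^3,\qquad \Pr(|X|>s)\le2\exp\left(-\frac{s^2}{C\|X\|_{\psi_2}^2}\right),\tag{1}$$

and, for independent variables $X_i$,

$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2.\tag{2}$$

See Vershynin (2018, Propositions 2.5.2 and 2.6.1, Lemma 2.6.8).

### 2.1 The Parity Problem

Let $2\le k=2^v\le d$. The target is $y=\prod_{i\in p}x_i$, where $p\subseteq[d]$ is an unknown set of size $k$.

**Task decomposition.** Place the bits indexed by $p$ at the leaves of a complete binary tree. Number its internal nodes $d+1,\dots,d+k-1$, level by level from the bottom. A node $m$ with children $a,b$ carries the token $x_m=x_ax_b$, so the root carries $y$. Throughout, $a$ and $b$ denote the children of the node $m$ under discussion.

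Level $0$ consists of all $d$ inputs, and $d_\ell$ is the last index on level $\ell$. Every token has the form $x_j=\prod_{i\in S_j}x_i$. The supports $S_j$ are distinct, and any two are nested or disjoint. Those on level $\ell$ are disjoint and have size $2^\ell$.

### 2.2 Transformer Model

In the model of Kim and Suzuki, attention depends only on position and acts on each sample separately. We therefore describe it on one input. Position $m>d$ attends to the first $N$ tokens, where $N=m-1$ except in Section 3.2. The scores are

$$\sigma_j(\boldsymbol w_m)=\frac{e^{w_{j,m}}}{\sum_{i\le N}e^{w_{i,m}}},\qquad j\in[N],$$

and the trainable parameters are $\mathbf W=(w_{j,m})$.

*Feedforward layer.* A fixed link $\phi:[-1,1]\to[-1,1]$ satisfies $\phi(0)=-1$, $\phi(\pm1)=1$ and $\phi'(0)=\phi'(\pm1)=0$. In particular, $\phi(\frac{x_a+x_b}2)=x_m$. We assume the regularity used in the original proof: for constants $c,K>0$ and all $s\in[-1,1]$,

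$$\phi'(s)=2cs+O(|s|^3),\qquad|\phi(s)-\phi(t)|\le K(s-t)^2\quad\text{for }t\in\{0,\pm1\}.\tag{3}$$

**Chain of thought.** At inference, the model sets $\hat x_j=x_j$ for $j\le d$ and successively generates

$$\hat x_m=\phi(\hat z_m),\qquad\hat z_m=\sum_{j\le N}\sigma_j(\boldsymbol w_m)\hat x_j.\tag{4}$$

Its prediction is $\hat y=\hat x_{d+k-1}$.

Training uses an *$\varepsilon$-approximate oracle* $\widetilde\nabla$. It returns the gradient with an arbitrary, possibly adversarial, error of at most $\varepsilon$ in each coordinate. This includes every oracle with Euclidean error at most $\varepsilon$.

## 3 Main Results

### 3.1 CoT with Teacher Forcing

Under teacher forcing, each position sees the true earlier tokens during training. The objective is

$$L(\mathbf W)=\frac12\sum_{m=d+1}^{d+k-1}\mathbb E_n\Big[\Big(\phi\Big(\sum_{j\le N}\sigma_j(\boldsymbol w_m)x_j\Big)-x_m\Big)^2\Big].$$

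**Theorem 1 (CoT with teacher forcing).** *Fix $\epsilon>0$. Let $n=\Omega(d^{1+\epsilon})$ and $\eta=\Theta(d^{2+\epsilon/16})$, and let $\widetilde\nabla$ be an $O(d^{-2-\epsilon/8})$-approximate oracle. For all large $d$ and every target $p$, with probability at least $1-\exp(-d^{\epsilon/2})$, the weights $\mathbf W^{(1)}=-\eta\widetilde\nabla L(\mathbf 0)$ satisfy*

$$\max_{x\in\{\pm1\}^d}|\hat y-y|=O(d^{-\epsilon/8}).$$

This contains Theorem 5 of Kim and Suzuki (2025), which assumes $n=\Omega(d^{2+\epsilon})$.

*Sketch of proof.* The two child weights must be nearly equal to each other and much larger than the other weights. Only the first requirement calls for precision, and symmetry meets it exactly in expectation. For the second, a first-order expansion of the population gradient is enough. Attention then averages the two children, and the flatness of $\phi$ keeps errors from growing. Appendix A contains the complete argument. ∎

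The original proof meets both requirements with a single estimate,

$$-\frac{\partial L}{\partial w_{j,m}}(\mathbf 0)=\frac{2c}{N^2}\mathbf 1_{\{j\in\{a,b\}\}}+O(d^{-2-\epsilon/8}).$$

Softmax is invariant under shifts, so the left side sums to zero over $j$. The estimate therefore forces $d^{-2}=O(d^{-1-\epsilon/8})$ and cannot hold for $\epsilon>8$. Treating the two requirements separately removes this restriction.

### 3.2 CoT without Teacher Forcing

Now the model is trained on its own chain, with loss $L=\frac12\sum_{m>d}\mathbb E_n(\hat x_m-x_m)^2$. Kim and Suzuki make three modifications for this setting.

1. *Mask.* A node on level $\ell$ attends only to lower levels, so $N=d_{\ell-1}$.
2. *Filter.* The chain is also run on $n'$ unlabeled uniform inputs, drawn once. Let $\hat{\boldsymbol u}_j\in\mathbb R^{n'}$ collect the values of token $j$ on them. If $\|\hat{\boldsymbol u}_j+\mathbf 1\|_\infty<\varepsilon_0$ for some $j$ on level $\ell-1$, all outputs on level $\ell$ are replaced by zero.
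3. *Rounding.* Starting from $\mathbf W^{(0)}=\mathbf 0$, the updates are $\mathbf W^{(t+1)}=\mathsf r[\mathbf W^{(t)}-\eta\widetilde\nabla L(\mathbf W^{(t)})]$, where $\mathsf r$ rounds each entry to the nearest integer.

Their statement leaves some parameters implicit, which we now specify. As in their proof, $\phi'$ is Lipschitz, with constant $K$ after enlarging $K$, and $\Omega(d)\le n'\le\operatorname{poly}(d)$. We fix any threshold $\varepsilon_0\in(1,2)$, so that a zeroed level triggers the next filter. If the filter is instead defined to zero all later levels once it fires, our proof works for every fixed $\varepsilon_0\in(0,2)$. Finally, their proof chooses $\eta$ to avoid rounding ties. We also need such a choice, and show that most choices work.

**Theorem 2 (CoT without teacher forcing).** *Let $\epsilon$, $n$ and $\widetilde\nabla$ be as in Theorem 1, and fix $0<\eta_1<\eta_2$. For all large $d$, all but an $o(1)$ fraction of the learning rates $\eta\in[\eta_1d^{2+\epsilon/16},\eta_2d^{2+\epsilon/16}]$ have the following property. For every target $p$, with probability at least $1-\exp(-d^{(\epsilon\wedge1)/2})$, the model after $\log_2k$ updates satisfies*

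$$\max_{x\in\{\pm1\}^d}|\hat y-y|\le\exp(-\Omega(d^{\epsilon/16})).$$

*The excluded learning rates do not depend on the target, the data or the oracle.*

With these conventions, this is Theorem 7 of Kim and Suzuki (2025), again with fewer samples.

*Sketch of proof.* Once $t$ levels are trained, level $t+1$ receives almost exact inputs and is effectively teacher-forced. The filter silences the higher levels, and rounding freezes the lower ones. See Appendix B. ∎

## 4 Conclusion

One-step learning of parity follows from independence within each level of the tree and symmetry between siblings. Applying these facts to the population gradient removes the enumeration of higher-order interactions and saves a factor of $d$ in the sample size.

# Appendix

## A Proof of Theorem 1

Fix a node $m>d$. Both lemmas below hold for either mask, since we use only that $d\le N<m<2d$ and that $[N]$ contains all descendants of $m$.

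At $\mathbf W=\mathbf 0$, attention outputs $z=\frac1N\sum_{i\le N}x_i$, and the derivative of this output in $w_{j,m}$ is $(x_j-z)/N$. Hence the teacher-forced loss satisfies

$$-\frac{\partial L}{\partial w_{j,m}}(\mathbf 0)=\mathbb E_ng_j,\qquad g_j:=\frac1N\,(x_m-\phi(z))\,\phi'(z)\,(x_j-z).\tag{5}$$

**Lemma 3 (gradient at initialization).** *We have $\mathbb Eg_a=\mathbb Eg_b$. Moreover, for all $j\in[N]$,*

$$\|g_j\|_{\psi_2}=O(d^{-3/2}),\qquad\mathbb Eg_j=\frac{2c}{N^2}\mathbf 1_{\{j\in\{a,b\}\}}+O(d^{-5/2}).$$

*Proof.* **Symmetry.** Swap the input bits in $S_a$ with those in $S_b$, preserving their order in the tree. This exchanges the two subtrees of $m$ and fixes every other token. It therefore fixes $x_m$ and $z$, and turns $g_a$ into $g_b$. The input distribution is invariant, so $\mathbb Eg_a=\mathbb Eg_b$.

**Size.** Level $\ell$ contributes at most $d2^{-\ell}$ tokens to $z$. Their supports are disjoint, so they are independent uniform signs. By (2) and the triangle inequality,

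$$\|z\|_{\psi_2}\le\frac1N\sum_{\ell\ge0}O\big(\sqrt{d2^{-\ell}}\big)=O(d^{-1/2}).\tag{6}$$

Since $|g_j|=O(|z|/d)$ by (3), we get $\|g_j\|_{\psi_2}=O(d^{-3/2})$.

**Mean.** By (3),

$$Ng_j=2c(1+x_m)\,z(x_j-z)+O(|z|^3).$$

The remainder has expectation $O(d^{-3/2})$ by (1) and (6). Distinct tokens are orthogonal, so $\mathbb E[z(x_j-z)]=\frac1N-\frac1N=0$.

Next, $\mathbb E[x_mx_ix_j]$ equals $1$ if $S_i\triangle S_j=S_m$, and $0$ otherwise. For $i,j<m$, nested supports have a symmetric difference smaller than $S_m$. Disjoint supports, whose sizes are powers of two, can have union $S_m$ only if each has half its size. Thus the expectation is $1$ exactly when $\{i,j\}=\{a,b\}$, and

$$\mathbb E[x_mz(x_j-z)]=\frac1N\mathbf 1_{\{j\in\{a,b\}\}}-\frac2{N^2}.$$

Substituting these expectations proves the claim. ∎

**Lemma 4 (forward pass).** *Let $\theta,\Delta\ge0$ satisfy $\delta:=\theta+4de^{-\Delta}\le1/(4K)$. Suppose that, for every $d<m\le M$,*

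$$|w_{a,m}-w_{b,m}|\le\theta,\qquad w_{j,m}\le w_{a,m}-\Delta\quad\text{for }j\in[N]\setminus\{a,b\}.\tag{7}$$

*Then, on every input and for every $d<m\le M$, the chain (4) satisfies*

$$\Big|\hat z_m-\frac{x_a+x_b}2\Big|\le2\delta,\qquad|\hat x_m-x_m|\le4K\delta^2\le\delta.$$

*Proof.* The positions other than $a,b$ have total score $\rho\le2de^{-\Delta}$. Also $|\sigma_a-\sigma_b|\le\theta$, since $|e^s-e^t|\le|s-t|\max(e^s,e^t)$. Each child score is therefore within $(\theta+\rho)/2$ of $\frac12$. So the scores are within $\ell_1$ distance $\theta+2\rho\le\delta$ of the uniform distribution on $\{a,b\}$.

All earlier tokens lie in $[-1,1]$ and, by induction on $m$, have error at most $\delta$. This gives the first bound. The second follows from (3) at $t=(x_a+x_b)/2$. ∎

**Completing the proof.** By Lemma 3, (1) and (2),

$$\Pr\big(|\mathbb E_ng_j-\mathbb Eg_j|>d^{-2-\epsilon/8}\big)\le2\exp\big(-\Omega(nd^3\cdot d^{-4-\epsilon/4})\big)\le2\exp(-\Omega(d^{3\epsilon/4})).$$

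There are at most $2d^2$ pairs $(j,m)$. Hence the event

$$|\mathbb E_ng_j-\mathbb Eg_j|\le d^{-2-\epsilon/8}\quad\text{for all }j,m\tag{8}$$

fails with probability at most $\exp(-\Omega(d^{3\epsilon/4}))\le\exp(-d^{\epsilon/2})$. On this event, (5) and the oracle bound give

$$w^{(1)}_{j,m}=\eta\,\mathbb Eg_j+O(d^{-\epsilon/16}).\tag{9}$$

Put $\Delta=c\eta/(4d^2)=\Theta(d^{\epsilon/16})$. By Lemma 3 and $N<2d$, the two child weights differ by $O(d^{-\epsilon/16})$ and exceed every other weight in their column by at least $(2-o(1))\Delta$. Lemma 4 thus applies to the whole chain with $\delta=O(d^{-\epsilon/16})$. It gives $|\hat y-y|\le4K\delta^2=O(d^{-\epsilon/8})$ on every input. ∎

## B Proof of Theorem 2

Define $z$ and $g_j$ from the true tokens as in (5), now with $N=d_{\ell-1}$ on level $\ell$. Keep $\Delta=c\eta/(4d^2)$ and set $\delta=4de^{-\Delta}$, which is smaller than every inverse power of $d$.

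**Choosing the learning rate.** For $m$ on level $\ell$, let $\gamma_\ell=\mathbb Eg_a=\mathbb Eg_b=\Theta(d^{-2})$. Relabeling the inputs shows that $\gamma_\ell$ depends neither on $p$ nor on the choice of $m$ within the level.

Exclude $\eta$ if some $\eta\gamma_\ell$ lies within $d^{-\epsilon/32}$ of $\mathbb Z+\frac12$. As $\eta$ varies, each $\eta\gamma_\ell$ ranges over an interval of length $\Theta(d^{\epsilon/16})\ge1$. The excluded fraction is therefore $O(d^{-\epsilon/32}\log d)=o(1)$.

**Conditioning on the data.** Fix $\tau\in(0,\frac12)$ such that $\phi+1<\varepsilon_0$ on $[-2\tau,2\tau]$. We assume (8) and the following two events.

- (i) Every true token equals $+1$ on at least one unlabeled input.
- (ii) On every unlabeled input and at every level, $|z|\le\tau$.

Event (i) fails with probability at most $2d\,2^{-n'}$. By (1) and (6), event (ii) fails with probability at most $2n'v\,e^{-\Omega(d)}$. The total failure probability is thus at most $\exp(-d^{(\epsilon\wedge1)/2})$ for large $d$.

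We prove by induction that, after $t$ updates, the columns $\boldsymbol w_m$ on levels $1,\dots,t$ satisfy (7) with $\theta=0$, and all higher columns are zero. This holds at $t=0$. Assume it for some $t<v$.

**Evaluating the forward pass.** By Lemma 4, the unfiltered chain has error at most $\delta$ through level $t$. By (i), these tokens satisfy $\|\hat{\boldsymbol u}_j+\mathbf 1\|_\infty\ge2-\delta>\varepsilon_0$. Hence no level up to $t+1$ is filtered.

On level $t+1$, attention is uniform, so $|\hat z_m-z|\le\delta\le\tau$. By (ii), its outputs trigger the filter on level $t+2$. A zeroed token satisfies $\|\mathbf 0+\mathbf 1\|_\infty=1<\varepsilon_0$, so all later levels are zeroed too. These inequalities are strict and persist in a neighborhood of $\mathbf W^{(t)}$. Thus the levels above $t+1$ contribute nothing to the gradient.

**Evaluating the updates.** Columns above level $t+1$ have zero gradient. For $m$ on a level at most $t$, Lemma 4 places $\hat z_m$ within $2\delta$ of a zero of $\phi'$, so

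$$|\partial\hat x_m/\partial w_{j,m}|\le2|\phi'(\hat z_m)|\le4K\delta.$$

Each later level takes a convex combination and applies $\phi$, which multiplies this bound by at most $\|\phi'\|_\infty\le K$. Consequently $|\partial L/\partial w_{j,m}|=O(kK^v\delta)\le\operatorname{poly}(d)\,\delta$. Including the oracle error, every weight outside level $t+1$ moves by $o(1)$, and rounding restores its integer value.

For $m$ on level $t+1$, the weight $w_{j,m}$ affects only $\hat x_m$. Its negative gradient is (5) with $x_j,z$ replaced by $\hat x_j,\hat z_m$. This changes the value by $O(\delta)$, because $\phi$ and $\phi'$ are bounded and Lipschitz. The new weights before rounding are therefore given by the right side of (9).

In particular, both child weights equal $\eta\gamma_{t+1}+O(d^{-\epsilon/16})$, and by the choice of $\eta$ they round to the same integer. After rounding, they exceed the other weights by at least $(2-o(1))\Delta-1\ge\Delta$. This completes the induction.

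At $t=v$, Lemma 4 and (i) again show that no filter fires. Hence $|\hat y-y|\le\delta=\exp(-\Omega(d^{\epsilon/16}))$ on every input. ∎
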